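# ON THE CAPACITY AND THE AMBIGUITY OF BOOLEAN FORMULAE

Claude

*Autonomous unpublished manuscript*

A model which explains $n$ observations is ambiguous if an equally simple rival also explains them and contradicts it on the next one. Cover computed the probability of ambiguity for perceptrons, and Pearl left it open for Boolean formulae. This paper determines its tail sums for AND/OR/NOT formulae whose size $c$ is polynomially related to the number $N$ of variables. The capacity of this language falls short of the binary logarithm of its cardinality by $\Theta(c/\log^2c)$. For every $n$ between the capacity and $\exp(N^{\varepsilon})$, with $\varepsilon$ a small constant, the probabilities of ambiguity from the $n$th observation onward add up to $\Theta(c/\log^2n)$. If moreover negations are free and $n$ is superpolynomial, the sum is asymptotic to $Kc/\ln^2n$, where $K$ is given by an explicit series. The same construction shows that the hardest function of $N$ variables needs formulae with $2^N/(\log_2N+\kappa+O(1/\log^2N))$ leaves, where $\kappa=\log_2\frac{2}{2\ln2-1}$.

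INDEX TERMS Inductive inference, ambiguous generalization, discriminating capacity, growth function, formula size, read-once formulae, Shannon function.

## 1 INTRODUCTION

Wittgenstein [1] compressed the theory of induction into one sentence:

> "The process of induction is the process of assuming the simplest law that can be made to harmonize with our experience."

The definite article conceals an assumption. Several laws of equal simplicity may fit the same experience and part ways at the next trial. Anyone who has a machine search for a short logical description of data should therefore want to know how quickly such rivals disappear.

For perceptrons the answer is due to Cover [2]. With $c$ features one can fit about $2c$ random labels, and beyond this capacity the probability of ambiguity falls like $c/(n-c)$. Pearl [3] put the same question to logical formulae and networks. He showed that their total ambiguity is governed by the gap between the number of labels they can fit and the logarithm of the number of functions they express. Pippenger's theorem [4] gave him an upper bound on that gap for very large formulae. He inferred that ambiguity must fall faster than for perceptrons, mentioned an inverse square law as a possibility, and left the actual law open.

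The counting results available are too coarse to decide the matter. Riordan and Shannon [5] and Lupanov [6] showed that the hardest function of $N$ variables has formula size asymptotic to $2^N/\log_2N$. Lozhkin [7] sharpened this to $2^N/(\log_2N+O(1))$, the best estimate known to us. Savický and Woods [8] showed that formulae with $c$ leaves compute $((2+o(1))N/(2\ln2-1))^c$ functions, over a wide range of $c$ which stops short of the maximal complexity. Ambiguity, however, depends on how many of these functions can be *told apart on $n$ points*.

We find that number accurately enough to read off the total ambiguity which remains after $n$ observations. For formulae of polynomial size, and $n$ between the capacity and $\exp(N^\varepsilon)$, it is of order $c/\log^2n$. In an averaged sense, therefore, the probability of ambiguity is of order $c/(n\log^3n)$, and no inverse square law holds. We also locate the capacity, and identify the constant hidden in Lozhkin's $O(1)$. The results concern sums over sample sizes; we do not determine the probability at each individual $n$.

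The mechanism is roughly this. A leaf affects the output only where the whole path above it is open, and the chance of that decays exponentially with the length of the path. Thus $n$ observations see to a depth of order $\log n$. Most trees with $c$ leaves are much deeper, and confining them to depth $h$ costs a factor $\exp(-\Theta(c/h^2))$, a phenomenon familiar from the study of tree heights [9].

Section 2 states the results. Section 3 bounds the number of dichotomies from above, and Section 4 constructs many formulae which can be told apart. Section 5 shows that nearly all their information can be used to store labels. Section 6 derives the law of ambiguity.

## 2 FORMAL NOTATION FOR FORMULAE, CAPACITY AND AMBIGUITY

Probabilities over $\{0,1\}^N$ refer to the uniform distribution. A formula is a rooted tree whose leaves are atoms and whose AND and OR gates have two or more unordered arguments. Adjacent gates of the same kind are merged. We treat two conventions.

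*Convention I.* The atoms are the $M=2N$ literals, and size is the number of leaves. Negations are free, since they can be pushed to the leaves.

*Convention II.* The atoms are the $M=N$ variables, any subformula may be negated, and size is the number of leaves plus the number of negations. This is Pearl's count of connectives, plus one.

Statements apply to both conventions unless one is named. Let $I_c$ be the set of functions with formulae of size at most $c$, and put $n_1=\log_2|I_c|$. The *dichotomies* of a set $Y$ of points are the restrictions to $Y$ of members of $I_c$. Let $G(n)$ be their average number over all sets of $n$ points.

DEFINITION 1 The *capacity* $n_c$ is the largest $n$ with $G(n)\ge2^{n-1}$. It is the largest number of random points whose random labels can be fitted with probability at least one half.

DEFINITION 2 Choose uniformly among all triples consisting of a set $Y$ of $n$ points, a dichotomy of $Y$, and a point outside $Y$. The *probability of ambiguity* $P_a(n,c)$ is the probability that both labels of the new point are compatible, within $I_c$, with the dichotomy. The *residual ambiguity* is
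$$A(n,c)=\sum_{m=n}^{2^N-1}P_a(m,c).$$

An ambiguous dichotomy has two extensions and any other has one. Hence $G(n+1)=(1+P_a(n,c))G(n)$, as Pearl observed, and
$$\sum_{m=n}^{2^N-1}\ln(1+P_a(m,c))=\ln|I_c|-\ln G(n).\tag{1}$$

A leaf is *pivotal* at a point if changing the value of that leaf alone changes the output. Its *influence* is the probability that it is pivotal. A formula is a *conjunct* if its root is not an AND gate, and a *disjunct* if its root is not an OR gate. It is *read-once* if no variable occurs twice.

A *shape* of size $b$ is a negation-free read-once formula containing exactly the variables $1,\dots,b$. Its *dual* is obtained by exchanging AND with OR. Given $x>0$, a shape of size $b$ receives weight $x^b/b!$. By the usual rule for labelled structures, if a class of shapes has weight $u$, the unordered sets of $d$ members on disjoint variables have weight $u^d/d!$. The total weight of the conjunct shapes is therefore the least nonnegative solution of $u=x+e^u-1-u$, that is, of
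$$\psi(u)=x,\qquad\text{where }\psi(u)=1+2u-e^u.$$
The maximum of $\psi$ is $\rho=2\ln2-1$, and
$$\rho-\psi(\ln2+\xi)=2(e^\xi-1-\xi)=\xi^2+O(\xi^3).\tag{2}$$
For $\xi\le0$ this quantity is at most $\xi^2$.

At $x=\rho$ the conjunct shapes weigh $\ln2$, and all shapes together weigh $e^{\ln2}-1=1$. Define
$$\mu=\sum_{b\ge1}\frac{\rho^b}{b!}\sum_{\text{shapes }\phi\text{ of size }b}\ln\frac1{P(\phi=1)},\qquad K=\frac{\pi^2\mu^2}{\rho},\qquad\Lambda=\log_2\frac M\rho.\tag{3}$$
Convergence follows from (10) below.

In the first two theorems $q\ge1$ is fixed, $N\to\infty$, and
$$N^{1/q}\le c\le N^q.\tag{4}$$
Implied constants may depend on $q$.

THEOREM 1 *Under (4), $n_1=c\Lambda+O(cN^{-1/(20q)})$ and*
$$n_1-n_c=\Theta(c/\log^2c).$$

THEOREM 2 *Under (4), uniformly for $n_c\le n\le\exp(N^{1/(80q)})$,*
$$A(n,c)=\Theta(c/\log^2n).$$
*In Convention I, if in addition $\log n/\log c\to\infty$, then*
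$$A(n,c)=(K+o(1))\,\frac{c}{\ln^2n}.$$

THEOREM 3 *The largest formula complexity of a function of $N$ variables, and also the complexity of almost every such function, is*
$$\frac{2^N}{\Lambda+O(1/\log^2N)}.$$

Here $\Lambda=\log_2N+2.372\ldots$ in Convention I, and $\Lambda=\log_2N+1.372\ldots$ in Convention II.

## 3 THE NUMBER OF DICHOTOMIES

Fix any set $Y$ of $n\ge2$ points, and let $N$ be large. Call a formula *lean* if it is an atom, or if it is nonconstant on $Y$ and no smaller formula agrees with it on $Y$. There are finitely many lean formulae. Their subformulae are lean, and the arguments of each gate are distinct. Every leaf is pivotal somewhere on $Y$, since otherwise it could be replaced by a constant and eliminated.

For a lean $\phi$, choose a leaf which is pivotal at the fewest points of $Y$, and let $S(\phi)$ be the set of those points. The *height* of $\phi$ is
$$H(\phi)=\ln(n/|S(\phi)|)\in[0,\ln n].$$
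A subformula is never higher than the whole. Let $F_t$ be the set of lean formulae of height at most $t$.

In this section a formula of size $s$ has weight $(x/M)^s$. Let $u_t$ and $v_t$ be the weights of the conjuncts and of the disjuncts in $F_t$. If $u_\infty,v_\infty\le1$, then $x\le1$, since the atoms weigh $x$. Each nonconstant dichotomy is then represented by a lean formula of weight at least $(x/M)^c$, so
$$\#\{\text{dichotomies of }Y\}\le4(M/x)^c.\tag{5}$$
Our task is to make $x$ large.

Call a formula *rejected at level $t$* if its root is a gate with distinct arguments in $F_t$, but it is not itself in $F_t$. Let $R_t^\wedge$ and $R_t^\vee$ be the weights of the rejected formulae with the two kinds of root. Let $x'$ be the total weight of the atoms and of the lean formulae whose root is a negation. Sets of two or more distinct conjuncts from $F_t$ weigh at most $e^{u_t}-1-u_t=u_t-\psi(u_t)$. This and the dual statement give
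$$R_t^\wedge+v_t-u_t\le x'-\psi(u_t),\qquad R_t^\vee+u_t-v_t\le x'-\psi(v_t).\tag{6}$$

On the other hand, growth of $u_t$ forces rejections. Suppose $1/3\le x\le1$ and $t\ge0$, and let $\phi$ be a lean conjunct with height in $(t-\ln2,t]$. At any point, two independent random atoms $\alpha,\beta$ take the values $1,0$ with probability at most $1/4$. By Markov's inequality, at least half of the pairs $(\alpha,\beta)$ do so on at most half of $S(\phi)$. For these pairs $(\phi\wedge\alpha)\vee\beta\notin F_t$.

After excluding $\alpha=\phi$, at least a third of all pairs remain. For each, either $\phi\wedge\alpha$ or $(\phi\wedge\alpha)\vee\beta$ is rejected. A formula arises in the first way from at most two pairs $(\phi,\alpha)$, and in the second way from at most two triples. Hence $\frac{x^2}{3}(u_t-u_{t-\ln2})\le2(R_t^\wedge+R_t^\vee)$, and
$$u_t-u_{t-\ln2}\le54(R_t^\wedge+R_t^\vee).\tag{7}$$
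The same bound holds for $v_t$.

LEMMA 1 *There is an absolute constant $a>0$ such that, for large $N$ and all $Y$ and $c$, (5) holds with $x=\rho+a/\ln^2n-1/N$.*

*Proof.* The weights are increasing polynomials in $x$, so we may choose $x$ with $\max(u_\infty,v_\infty)=\ln2$. It suffices to bound this $x$ from below. We have $x\le\ln2$ and $x'\le x+(x/M)2\ln2\le x+1/N$. Put $\epsilon=x+1/N-\rho<1$ and $e_t=2\ln2-u_t-v_t$.

At $t=\ln n$ one of $u_t,v_t$ equals $\ln2$. Then (2) and (6) give $e_t\le\epsilon+e_t^2$, with $0\le e_t\le\ln2$. Consequently $\epsilon\ge0$, $x\ge1/3$ and $e_{\ln n}\le4\epsilon$.

Adding the inequalities (6) gives $R_t^\wedge+R_t^\vee\le2\epsilon+e_t^2$. By (7),
$$e_{t-\ln2}\le e_t+108(2\epsilon+e_t^2)\qquad(t\ge0).$$
Descend from $t=\ln n$ in steps of $\ln2$. As long as $e_t\le\sqrt\epsilon$, a step adds at most $324\epsilon$. After $j=\lfloor\log_2n\rfloor+1$ steps $t$ is negative and $e_t=2\ln2>\sqrt\epsilon$. Therefore $328j\epsilon>\sqrt\epsilon$, which gives $\epsilon>(328j)^{-2}$. ∎

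To obtain the exact constant we replace the single atom $\alpha$ by an arbitrary small formula.

LEMMA 2 *In Convention I, if $n\to\infty$ and $\ln n\le N^{1/3}$, then (5) holds with $x=\rho+(\pi^2\mu^2-o(1))/\ln^2n$, uniformly in $Y$.*

*Proof.* Complementation shows that $u_t=v_t$ and $R_t^\wedge=R_t^\vee$; write $R_t$ for the latter. Choose $x=\rho+\epsilon$ so that $u_\infty=\ln2+10^{-3}$. This $x$ exceeds the one chosen in Lemma 1, so $\epsilon>0$. We may assume $\epsilon\le\pi^2\mu^2/\ln^2n$. With $\xi_t=u_t-\ln2$, (6) and (7) give, for $t\ge0$,
$$R_t\le\epsilon+\rho-\psi(u_t),\qquad\xi_t-\xi_{t-\ln2}\le110(\epsilon+\xi_t^2).\tag{8}$$

Fix a large $Q$, and call $|\xi|\le Q\sqrt\epsilon$ the *window*. When $\xi_t>0$, (8) implies $0.89\,\xi_t\le\xi_{t-\ln2}+110\epsilon$. It follows that $\xi_t$ enters the window within $O(\epsilon)$ of its lower end, and that inside the window it moves by $O(\epsilon)$ in any bounded time. It has left the window by time $\ln n$.

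Fix $\eta>0$. As $N\to\infty$ and $x\to\rho$, the weights of read-once formulae of bounded size tend to the weights of the corresponding shapes. We may thus fix $s$, and then $T$, so that eventually
$$\sum_\chi\operatorname{wt}(\chi)\ln\frac1{P(\chi=1)+e^{-T}}\ge\mu-\eta,$$
where $\chi$ ranges over the read-once formulae of size at most $s$.

Fix $L$, let $\xi_t$ lie in the window, and let $\phi$ be a lean conjunct with height in $(t,t+L]$. If $\chi$ is true on a fraction $\theta$ of $S(\phi)$, put
$$j(\phi,\chi)=\min(T,-\ln\theta)\ge-\ln(\theta+e^{-T}).$$
Under random changes of the signs of the variables in $\chi$, the mean of $\theta$ is $P(\chi=1)$. Jensen's inequality therefore gives $\sum_\chi\operatorname{wt}(\chi)j(\phi,\chi)\ge\mu-\eta$.

Write $\chi$ as a conjunction of one or more conjuncts, and discard it if one of them is outside $F_t$. A discarded $\chi$ contains a subformula rejected at level $t$. The ways of completing a given subformula to size at most $s$ have bounded total weight. So the discarded formulae weigh $O(R_t)=o(1)$.

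For each remaining $\chi$, the formula $\phi\wedge\chi$ is rejected at every level in $[H(\phi),H(\phi)+j(\phi,\chi))$. It also determines $\phi$, its only argument of height above $t$. Hence
$$(\mu-\eta-o(1))(\xi_{t+L}-\xi_t)\le\int_t^{t+L+T}R_\tau\,d\tau\le(1+o(1))(L+T)(\epsilon+\xi_t^2).\tag{9}$$
In time $L$, then, $\arctan(\xi_t/\sqrt\epsilon)$ increases by at most $(1+o(1))(L+T)\sqrt\epsilon/(\mu-\eta)$. Since the window is crossed within time $\ln n$,
$$\sqrt\epsilon\,\ln n\ge(1-o(1))\,\frac{L}{L+T}\,(\mu-\eta)\,2\arctan Q.$$
Now let $L\to\infty$, $Q\to\infty$ and $\eta\to0$. ∎

## 4 FORMULAE WHICH CAN BE TOLD APART

Read-once formulae can be identified from simple statistics of their behavior, as in the work of Goldman, Kearns and Schapire [10]. We need the following quantitative version of that idea.

LEMMA 3 *Let $f$ and $g$ be different read-once AND/OR formulae in literals. Suppose every leaf has influence at least $\iota$, and every subformula takes each value with probability at least $p$. Then $P(f\ne g)\ge\iota p^3$.*

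*Proof.* Suppose some literal occurs in one formula and not in the other. Whenever it is pivotal, the two formulae disagree for at least one value of its variable. Then $P(f\ne g)\ge\iota/2$.

Otherwise both are monotone in the same literals. Whenever two leaves are arguments of a common gate in both formulae, and the two gates are of the same kind, contract these leaves into one new leaf. The leaves remain independent bits, and both hypotheses persist. Since the formulae differ, the process stops with at least two leaves.

Take two leaves $\alpha,\beta$ which are arguments of one gate of $f$, by duality an AND gate. In $f$, neither is pivotal when the other is $0$. Consider their lowest common gate in $g$.

If it is an OR gate, then, given $\beta=0$, the leaf $\alpha$ is pivotal in $g$ with probability at least $\iota$. If it is an AND gate, then one of the two leaves, say $\beta$, lies inside an argument which is an OR gate. That OR gate has an argument not containing $\beta$, which is true with probability at least $p$. So, given $\beta=0$, the leaf $\alpha$ is pivotal with probability at least $\iota p$.

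In either case, with probability at least $\iota p^2$ the value of $g$ depends on $\alpha$ while that of $f$ does not. One of the two values of $\alpha$ then produces a disagreement. ∎

We next show that strongly biased shapes are rare. Let $x\ge\rho$, and consider a class of shapes, closed under subformulae and duality, whose conjuncts weigh at most $3/4$. Then
$$\sum_\chi\operatorname{wt}(\chi)\,P(\chi=1)^{-1/2}<4,\tag{10}$$
where $\chi$ ranges over all conjunctions of one or more conjuncts of the class.

Since $e^{3/2}-1<4$, it suffices to bound the corresponding sum over single conjuncts by $3/2$. We use induction on the depth of the tree. Leaves, and OR gates with a leaf argument, contribute at most $\frac34\sqrt2<1.07$. Any other conjunct is an OR of $d\ge2$ members with AND roots. Such members have weight $w\le3/4-\rho<0.364$, and by induction their own sum is at most $e^{3/2}-5/2<2$. For an OR gate, $P^{-1/2}$ is at most the average of its values on the arguments. These conjuncts therefore contribute at most $2\sum_{d\ge2}w^{d-1}/d!<0.42$. This completes the induction.

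LEMMA 4 *There is an absolute constant $C$ with the following property. Let $\eta>0$, let $h$ be sufficiently large, and let $N\ge h^{34}$. There is an integer $b\in[h^{12},h^{17}]$ such that every set of at least $N-\sqrt N$ variables carries a family $\Sigma$ of read-once formulae of size $b$, invariant under permutations of these variables, with*
$$\ln|\Sigma|\ge b\Big(\ln\frac M\rho-\frac{K+\eta}{h^2}\Big).$$
*Any two members of $\Sigma$ differ with probability at least $\delta=h^{-C}e^{-h}$.*

We call the members of $\Sigma$ *blocks*.

*Proof.* Put $x_0=\rho+(\pi^2\mu^2+\eta)/h^2$ and $x_1=x_0+\eta/h^2$. The main step is to find a *seed class*. This is a class of conjunct shapes of weight at least $15$ at $x_1$, with sizes $O(h^4)$ and influences $\Omega(e^{-h})$, in which every subformula takes each value with probability at least $h^{-8}$.

Call a shape *tame* if it satisfies the last condition and has size at most $h^4$. Let $u_t$ now denote the weight of the tame conjuncts whose influences are all at least $e^{-t}$. Let $x$ be the largest number not exceeding $x_0$ for which $u_h\le3/4$. Then $x>\rho$, and (10) applies. There are three cases.

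*Case 1: the shapes of size above $h^3$ contribute at least $h^{-3}$ to $u_h$.* Passing from $x$ to $x_1$ multiplies their weight by at least $(1+\eta/h^2)^{h^3}$. They form a seed class.

*Case 2: $u_h=3/4$.* By (10) and duality, those shapes counted by $u_h$ which take each value with probability at least $10^{-6}$ weigh at least $0.72$. Replace this class by the single leaf together with all ORs of between two and ten duals of its members. Its weight $u$ becomes at least $\rho+\sum_{d=2}^{10}u^d/d!$, which exceeds $u+10^{-4}$ whenever $u\ge0.72$. A bounded number of repetitions brings the weight to $15$. The new gates have probabilities bounded away from $0$ and $1$, and sizes and influences change by bounded factors. We again have a seed class.

*Case 3: neither of the above.* We show that this is impossible. Here $x=x_0$. Put $\epsilon=x-\rho$ and $f(u)=x-\psi(u)\ge\epsilon$.

For $0\le t\le h$, the count that gave (6) is now exact. It shows that $f(u_t)$ is the weight of those ANDs of conjuncts counted by $u_t$ which are not tame or have an influence below $e^{-t}$.

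An AND of size above $h^4$ has more than $h$ arguments or an argument of size above $h^3$, so these weigh $O(h^{-3})$. Those true with probability below $h^{-8}$ weigh $O(h^{-4})$, by (10). None is false with probability below $h^{-8}$.

If an influence is too small, the leaf concerned lies in some argument $\phi$. Let $\chi$ be the conjunction of the other arguments, and put $\ell(\chi)=-\ln P(\chi=1)$. Then $\phi$ is counted by $u_t$ but not by $u_{t-\ell(\chi)}$. Since $h^{-3}=o(\epsilon)$,
$$(1-o(1))f(u_t)\le\sum_\chi\operatorname{wt}(\chi)\,(u_t-u_{t-\ell(\chi)}),\tag{11}$$
where $\chi$ ranges over conjunctions of conjuncts counted by $u_t$.

Let $I$ be an interval of values, and let $t_0\le t_1$ be the endpoints of the period during which $u_t\in I$. Put $T=40\ln h$. If $t_1>t_0+T$, integrate (11) over $(t_0+T,t_1)$. The integral of $u_t-u_{t-\ell}$ is at most $\ell|I|$ when $\ell\le T$, and at most $\ell$ always. Using (10) for the terms with $\ell>T$, we get
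$$t_1-t_0\le T+(1+o(1))\,\frac{\mu_I|I|+O(h^{-10})}{\min_If}.\tag{12}$$
Here $\mu_I=\sum\operatorname{wt}(\chi)\ell(\chi)$, summed over the conjunctions available before $t_1$. By (10), $\mu_I=O(1)$.

Fix a large integer $Q$, and suppose $I$ lies in the window $|u-\ln2|\le Q\sqrt\epsilon$. We claim that $\mu_I\le\mu+o(1)$. As $t_1>T\to\infty$, the available conjuncts include all those of any fixed size. At $x=\rho$ the conjuncts of size at most $s$ have weight tending to $\ln2$ as $s\to\infty$, whereas the total available weight is at most $\ln2+o(1)$. Thus the conjunctions which involve a conjunct of size above $s$ have arbitrarily small weight. By (10) and the Cauchy–Schwarz inequality they contribute arbitrarily little to $\mu_I$. The others contribute at most $\mu+o(1)$, by continuity in $x$.

Cut the window into intervals of length $\sqrt\epsilon/Q$. Cut the rest of $[0,3/4]$ dyadically according to the distance from $\ln2$. By (2), $f(\ln2+\xi)$ is $(1+o(1))(\epsilon+\xi^2)$ in the window and at least $\xi^2/2$ outside it. Summing (12) over these $O(\log h)$ intervals yields
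$$h\le\frac{\pi\mu+O(1/Q)+o(1)}{\sqrt\epsilon}+O(\log^2h).$$
For large $Q$ this contradicts $\epsilon=(\pi^2\mu^2+\eta)/h^2$. A seed class therefore exists.

Now work at $x_1$. Replace the seed class by all shapes $(\phi\wedge\phi')\vee\alpha$, where $\phi,\phi'$ are members and $\alpha$ is a leaf. Its weight $W$ becomes $x_1W^2/2$, so the quantity $x_1W/2$, initially above $e$, is squared. Do this $j$ times, where $h^{12}\le2^j<2h^{12}$.

The final weight is at least $e^{2^j}$ and all sizes lie in $[h^{12},h^{17}]$. Some size $b$ therefore has at least $b!\,x_1^{-b}$ shapes. After the first step every member is true with probability at least $1/2$, and each step at most halves the least probability of being false. So all influences are at least $h^{-O(1)}e^{-h}$, and every subformula takes each value with probability at least $h^{-21}$.

Substitute atoms on distinct variables into these shapes in all ways. With $N'\ge N-\sqrt N$ variables this gives at least $((N'-b)M/(Nx_1))^b$ formulae. Since $b\le\sqrt N$ and $N^{-1/2}=o(h^{-2})$, the stated count follows after rescaling $\eta$. Lemma 3 supplies the distance. ∎

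When observations are plentiful, the blocks can simply be placed at separate addresses.

LEMMA 5 *Assume (4) and $c^7\le n\le\exp(N^{1/(40q)})$. Put $h=\ln n-3\ln c-C\ln\ln n$, which is at least $\frac12\ln n$. Then*
$$\ln G(n)\ge c\ln\frac M\rho-(K+o(1))\frac c{h^2}.$$

*Proof.* Reserve $t=\lceil\log_2c\rceil$ address variables, and let $k=\lfloor c/(b+2t)\rfloor$. For blocks $B_1,\dots,B_k$ on the other variables, the formula $\bigvee_i([\text{address}=i]\wedge B_i)$ has size at most $c$.

Two such formulae differ with probability at least $\delta/(2c)\ge c^2/(2n)$. They therefore agree on a random set of $n$ points with probability at most $e^{-c^2/2}$. There are only $e^{O(c\log N)}$ pairs, so $G(n)\ge\frac12|\Sigma|^k$.

Finally, $(c-kb)\ln M=o(c/h^2)$, because $t$ and $\ln M$ are $O(h)$, $b\ge h^{12}$, and $bh^2\le\sqrt c$. ∎

Take the largest permitted $n$ in Lemma 5, and take $Y=\{0,1\}^N$ in Lemma 1. Under (4) they give the first assertion of Theorem 1:
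$$n_1=c\Lambda+O(cN^{-1/(20q)}).\tag{13}$$

## 5 CAPACITY AND MAXIMAL COMPLEXITY

Near capacity, separate addresses are useless, for a block would receive too few observations to expose its deep leaves. Each observation must examine many blocks at once. Their parity would serve, but a formula for parity repeats its arguments.

We use instead the golden-ratio amplifier of Valiant [11], followed by a balanced conjunction of the kind familiar from group testing. Put $p=(\sqrt5-1)/2$ and $\zeta=h^{-12}$.

LEMMA 6 *For large $h$ there is a read-once formula $g$, with $k\in[e^{13h},e^{15h}]$ arguments and $O(k)$ negations, which has the following property. Let $(Z_i,Z_i')$ be independent pairs of bits of mean $p$, with correlation $1-e^{-2h}$ for $i$ in a set $J$ and correlation $1$ otherwise. Then*
$$P(g(Z)=1)=\tfrac12+O(\zeta),\qquad P(g(Z)=g(Z')=1)\le2^{-1-|J|/k}+O(\zeta).$$

*Proof.* Apply an AND gate to $r$ independent pairs with mean $\theta$ and correlations $\gamma_i\in[0,1]$. The correlation $\gamma$ of the outputs satisfies
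$$1+(\theta^{-r}-1)\gamma=\prod_i\big(1+(\theta^{-1}-1)\gamma_i\big).\tag{14}$$
By the inequality of the means, $\gamma\le\Gamma(\bar\gamma)$. Here $\bar\gamma$ is the average of the $\gamma_i$, and $\Gamma$ is the function defined by (14) when they are all equal. It is increasing and convex and fixes $0$ and $1$. In particular $\gamma\le\bar\gamma$. By duality this last bound also holds for OR gates.

A two-argument NAND gate preserves the mean $p$. For it, $\Gamma(\gamma)=\gamma-\beta\gamma(1-\gamma)$ with $\beta=p/(2+p)>0.2$. Each application of $\Gamma$ divides the odds $\gamma/(1-\gamma)$ by at least $1+\beta$.

Take a complete NAND tree of depth $d=\lceil20h\rceil$. By induction and convexity, its output correlation is at most the average of the $d$-fold iterates $\Gamma^{d}(\gamma_i)$ over its leaves. Moreover $\Gamma^d(1-e^{-2h})\le e^{2h}1.2^{-d}\le e^{-h}$.

Let $a$ be least with $(1-p)^a\le\zeta$, and put $\theta=1-(1-p)^a$ and $r=\lceil\ln2/(1-\theta)\rceil$. Let $g$ be an AND of $r$ ORs, each of $a$ such trees. Then $k=2^dar$ is in the stated range. Also $\theta^r=\frac12+O(\zeta)$ and $r(\theta^{-1}-1)=\ln2+O(\zeta)$.

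The ORs have average correlation $\bar\gamma\le1-|J|/k+e^{-h}$. By (14), both outputs equal $1$ with probability at most $\theta^{2r}\exp(r(\theta^{-1}-1)\bar\gamma)$, which gives the claim. ∎

The next proof combines a weak second-moment estimate with concentration, a device due to Frieze [12]. We use McDiarmid's inequality [13]: if $\Delta$ is a function of $m$ independent variables, each of which can change it by at most one, then $P(\Delta\le E\Delta-s)\le e^{-2s^2/m}$.

LEMMA 7 *Fix $q\ge1$. For large $N$ there is an integer $m$, with $N^{\Omega(1)}\le m\le N^{1/(10q)}$, for which the following holds. Let $(z_1,y_1),\dots,(z_m,y_m)$ be independent. Let each $z_j$ be a uniform assignment to a fixed set of at least $N-\frac12\sqrt N$ variables, and let each $y_j$ be a bit which may depend on $z_j$. Among formulae in these variables of size at most*
$$m/\Lambda+O(m/\log^4N),$$
*the least number of errors on the $m$ examples has expectation $O(m/\log^6N)$.*

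*Proof.* Put $h=\ln N/(160q)$. Take $k$ and $g$ from Lemma 6, and $b$ from Lemma 4 with $\eta=1$. Set
$$m=\lfloor kb(\Lambda-2(K+1)/h^2)\rfloor.$$
Then $e^{13h}\le m\le e^{16h}$, $k\le\zeta m$ and $2^{m/k}\le|\Sigma|$.

*Removing informative variables.* For each $j$, take a maximal collection of disjoint sets of at most $m$ variables, each having mutual information at least $\zeta^2$ with $y_j$. The sets are independent and $y_j$ is one bit, so there are at most $\zeta^{-2}$ of them. Discard all these variables, at most $m^2\zeta^{-2}=o(\sqrt N)$ in total. By Pinsker's inequality, any $m$ of the remaining variables are within total variation distance $\zeta$ of being independent of $y_j$.

*The candidates.* Give each position $i\le k$ its own $O(\log N)$ private variables from those remaining. They provide:

- a fair bit $r_i$;
- a switch $s_i$, a conjunction which is true with probability in $(1/(8b),1/(4b)]$;
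- a number $U_i\in[0,1)$ with $\lceil\log_2N\rceil$ binary digits.

Comparing $U_i$ with a constant takes a formula of size $O(\log N)$. In computing probabilities we treat the $U_i$ as continuous, at a total cost of $O(k/N)=o(\zeta)$.

Take $\Sigma$ on the variables still unused. Let $\mathcal W$ be the set of tuples $w=(B_1,\dots,B_k)$ of blocks with pairwise disjoint variables. Since $k^2b^2=o(N)$, we have $|\mathcal W|\ge\frac12|\Sigma|^k$. Define
$$Z_i=\begin{cases}(r_i\wedge B_i)\vee[U_i<\tau(B_i)]&\text{if }s_i=1,\\ [U_i<p]&\text{if }s_i=0,\end{cases}$$
where $\tau(B_i)\in(0,p]$ is chosen to give the first line mean $p$. Given the switches, the $Z_i$ are independent with mean $p$. The formula $F_w=g(Z)$ uses each block once, so its size is
$$kb+O(k\log N)=m/\Lambda+O(m/\log^4N).$$

*Two candidates.* Let $w$ and $w'$ differ exactly at the positions in $J$. Call two distinct positions *neighbors* if the block of $w$ at one shares a variable with the block of $w'$ at the other. A position has at most $2b$ neighbors.

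Let $D$ be the set of $i\in J$ whose switch is on while all neighboring switches are off. Each $i\in J$ belongs to $D$ with probability at least $1/(16b)$.

Condition on the switches. The pairs $(Z_i,Z_i')$ with $i\in D$ are independent of one another and of all the other pairs. The two bits of such a pair differ with probability at least $\frac12(1-p)\delta$. Their correlation is therefore at most $1-\delta/3$. It is also at least $-(1-p)/p$, so its absolute value is at most $1-\delta/3$.

Let $\hat g(S)$ be the coefficients of $g$ in the orthonormal product basis for bits of mean $p$. Expand $g$ in the coordinates of $D$, and apply the Cauchy–Schwarz inequality in the other coordinates. This gives
$$E[g(Z)g(Z')\mid\text{switches}]\le\sum_S\hat g(S)^2(1-\delta/3)^{|S\cap D|}.$$

Each set $S\cap J$ contains at least $|S\cap J|/(2b+1)^2$ positions whose closed neighborhoods are disjoint. These belong to $D$ independently. Since $\delta/(48b(2b+1)^2)\ge e^{-2h}$, averaging over the switches yields
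$$P(F_w=F_{w'}=1)\le\sum_S\hat g(S)^2(1-e^{-2h})^{|S\cap J|}.$$
The right side is exactly the probability bounded in Lemma 6. Both outputs are balanced to within $O(\zeta)$, so the probability that both are $0$ obeys the same bound, up to $O(\zeta)$.

The two formulae together involve at most $m$ variables. Hence, for every $j$,
$$P(F_w(z_j)=y_j)=\tfrac12+O(\zeta),\qquad P(F_w(z_j)=F_{w'}(z_j)=y_j)\le2^{-1-|J|/k}+O(\zeta).\tag{15}$$

*Fitting the examples.* Let $V$ be the number of candidates which make no error. By (15), $EV\ge|\mathcal W|\,2^{-m}e^{-O(\zeta m)}$, and
$$EV^2\le e^{O(\zeta m)}4^{-m}|\mathcal W|\sum_J|\Sigma|^{|J|}\,2^{m(k-|J|)/k}\le e^{O(\zeta m)}4^{-m}|\mathcal W|\,2^k|\Sigma|^k.$$
Thus $P(V>0)\ge(EV)^2/EV^2\ge e^{-O(\zeta m)}$.

Let $\Delta$ be the least number of errors of a candidate. McDiarmid's inequality gives $P(\Delta=0)\le e^{-2(E\Delta)^2/m}$. Therefore $E\Delta=O(m\sqrt\zeta)=O(m/\log^6N)$. ∎

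Lemma 7 extends to larger samples whose points carry distinct addresses on $O(\log N)$ reserved variables. Sort the $n$ points by address, and cut the list into cells of $m$ points, padding the last cell. Fit each cell by Lemma 7, select the cells by comparing addresses, and correct each error by naming its address. A cell or an error adds $O(\log N)$ to the size. The sample is then fitted exactly by a formula of size at most
$$n/\Lambda+O(n/\log^4N+m)+O(\log N)\cdot\Delta,\qquad E\Delta=O((n+m)/\log^6N).\tag{16}$$

*Proof of Theorem 1.* Let $n=\lfloor c\Lambda-C'c/\log^2N\rfloor$ with $C'$ a large constant. Draw $n$ independent points with random labels. With probability $1-o(1)$ their first $\lceil3\log_2n\rceil$ coordinates are distinct, and we use these as addresses. By (16) and Markov's inequality, a formula of size at most $c$ fits the labels with probability $1-o(1)$. Hence $n_c\ge c\Lambda-O(c/\log^2c)$.

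Conversely, $2^{n_c-1}\le G(n_c)$ and $n_c\le n_1+1\le c^2$. Lemma 1 now gives $n_c\le c\Lambda-\Omega(c/\log^2c)$. Together with (13), this proves the theorem. ∎

*Proof of Theorem 3.* By Lemma 1, $|I_c|\le4\cdot2^{c(\Lambda+O(1/N))}$ for every $c$. So almost all functions need size at least $2^N/\Lambda-2^N/N$.

For the upper bound we partition the cube into translates of the graph of a map, as in the constructions of Lupanov and Lozhkin, but we choose the map at random. Take $m$ from Lemma 7 with $q=1$, and let $t=\lceil2\log_2m\rceil$. Write a point as $(a,a',z)$, with $t$, $2t$ and $N-3t$ coordinates respectively. Choose a uniformly random map $\sigma:\{0,1\}^t\to\{0,1\}^{N-3t}$. A *sheet* is the set of points with given values of $a'$ and $z\oplus\sigma(a)$.

A sheet has one point for each address $a$, and the $z$-parts of these points are independent and uniform. Label the points by the given function. By (16), the sheet is fitted by a formula of expected size at most $2^t/\Lambda+O(2^t/\log^4N)$. For some $\sigma$, the formulae of all sheets together have size at most $2^N/\Lambda+O(2^N/\log^4N)$.

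Select the sheet by a decision tree which tests first the bits $z_j\oplus\sigma_j(a)$ and then the bits of $a'$. A node with test $\tau$ is written $(\tau\wedge F_1)\vee(\neg\tau\wedge F_0)$, and uses each subformula once. There are at most $2^{N-3t}$ nodes of the first kind, each costing $O(t2^t)$. There are at most $2^{N-t}$ of the second kind, each costing $O(1)$. The added size is $O(2^{N-t})$, which is negligible. ∎

## 6 THE DECAY OF AMBIGUITY

*Proof of Theorem 2.* Since $0\le P_a\le1$, (1) shows that $A(n,c)$ is within a constant factor of $\ln|I_c|-\ln G(n)$. In the stated range of $n$, the error in (13) is $o(c/\log^2n)$.

Lemma 1 therefore gives the lower bound throughout the range. Lemma 5 gives the upper bound for $n\ge c^7$. For $n_c\le n<c^7$ we have $G(n)\ge G(n_c)\ge2^{n_c-1}$, and the upper bound follows from Theorem 1.

Now take Convention I and let $\log n/\log c\to\infty$. In Lemma 5 we then have $h\sim\ln n$, so Lemmas 2 and 5 agree:
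$$\ln|I_c|-\ln G(n)=(K+o(1))\,c/\ln^2n.\tag{17}$$

It remains to remove the logarithms in (1). Haussler, Littlestone and Warmuth [14] proved that in a family of binary vectors of VC dimension $d$, the number of pairs at Hamming distance one is at most $d$ times the number of vectors. Here $d\le n_1$. Averaging over sets of $m+1$ points gives
$$G(m+1)-G(m)\le\frac{n_1}{m+1}\,G(m+1).$$
Hence $P_a(m,c)\to0$ uniformly for $m\ge n$, and $\ln(1+P_a)\sim P_a$. ∎

Theorem 2 may be applied at both ends of an interval. In Convention I, for fixed $\lambda>1$ and with $n$ and $n^\lambda$ in the range of the asymptotic formula,
$$\sum_{n\le m<n^\lambda}P_a(m,c)\ \sim\sum_{n\le m<n^\lambda}\frac{2Kc}{m\ln^3m}.\tag{18}$$
In this averaged sense, $2Kc/(n\ln^3n)$ is the counterpart for formulae of Cover's law.

Under (4), and in either convention, no bound $P_a(n,c)\le c^{B}/n^{1+\eta}$ with fixed $B$ and $\eta>0$ can hold for all $n>n_c$. It would make $A(n,c)$ tend to zero when $n$ is a large fixed power of $c$, contrary to Theorem 2. In particular there is no inverse square law.

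## 7 DISCUSSION

Pearl traced the credibility of a simple model to the small number of dichotomies its language allows, and for finite languages he estimated that number by the number of functions. For formulae of polynomial size, Theorem 1 shows how accurate the estimate is. Each unit of size stores $\Lambda$ random labels, less only $\Theta(1/\log^2c)$.

That small deficit is nevertheless the whole of the residual ambiguity, and cardinality does not predict it. A list of $2^{n_1}$ independent random functions induces on average $2^n(1-(1-2^{-n})^{2^{n_1}})$ dichotomies of $n$ points, so its ambiguity dies out geometrically once $n$ passes $n_1$. Formulae of the same cardinality remain, on average, within logarithmic factors of the perceptron's inverse law, far beyond any polynomial sample size. Their deep leaves act much like the later digits of a real parameter: each multiplication of the evidence brings a few more levels into view.

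Three questions remain open here. We do not know whether (18) holds term by term. We have not found the leading constant when $n$ is polynomial in $c$, or when negations are charged. Finally, the count in Section 3 relies on the tree structure, so Pearl's question for networks with intermediate variables is not settled by it.
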